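\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\Sig}{{\pmb\sigma}}
\newcommand{\Zet}{{\pmb\zeta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\eps}{\epsilon}

\title[]{On Zero-sum Stopping Games under Regular Nonlinear Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
In discrete time with a finite horizon, Bayraktar and Zhou proved that
$\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))]$.
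Here $U(s,t)$ is bounded and $\F_{s\vee t}$-measurable, and $\bT^i,\bT^{ii}$ are two classes of non-anticipative stopping strategies. We determine when $\E$ can be replaced by a nonlinear functional $\Phi$ that is regular, meaning uniformly continuous and uniformly strictly increasing for the $L^1$ distance on uniformly bounded sets. The filtration is fixed and arbitrary, and $\Phi$ need not be time consistent, convex or law invariant. The identity holds for every $U$ if and only if $\Phi$ admits conditional indifference prices at every date. In that case both players have optimal strategies. The condition remains sufficient for a value in continuous time when $U$ is bounded and has continuous paths.
\end{abstract}
\maketitle

\section{Introduction}
Fix a filtered probability space $(\Omega,\F,P,(\F_t)_{t=0,\dotso,T})$ and a real functional $\Phi$ on bounded random variables. We study the games
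\begin{equation}\label{game}
\overline V:=\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\Phi\big(U(\Rho(\tau),\tau)\big)\quad\text{and}\quad
\underline V:=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\Phi\big(U(\rho,\Tau(\rho))\big).
\end{equation}
The payoff $U(s,t)$ becomes known once both players have stopped. The inner player picks a stopping time, and the outer player picks a strategy that reacts to it. A strategy in $\bT^{ii}$ can react at once, while a strategy in $\bT^i$ reacts from the next date on. Both players commit to their choices in advance.

Bayraktar and Zhou \cite{BZ} introduced these games for $\Phi=\E$. They proved that $\overline V=\underline V$ and built optimal strategies from a Dynkin game. A small amount of model uncertainty is enough to destroy their identity.

\begin{example}\label{ex1}
Let $T=1$ and $\F_0=\sigma(B)$ with $P(B)=1/2$. Let $\xi=\pm1$ be a fair coin, independent of $B$ and revealed at time $1$. Take $\Phi(X)=\E[X]+\frac12|\E[\xi X]|$, the larger of the expectations under the densities $1\pm\xi/2$. Put
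$$U(1,1)=\xi,\qquad U(1,0)=-\xi1_B-1_{B^c},$$
$$U(0,1)=1_B-\xi1_{B^c},\qquad U(0,0)=1_B-1_{B^c}.$$
Apart from dominated moves, the maximizer chooses between $\xi$ and $-\xi$ on $B$, and the minimizer does so on $B^c$. Equal signs give $1/2$ and opposite signs give $0$. The outer player's choice on one event cannot depend on what the opponent would do on the other. Hence $\overline V=1/2$ and $\underline V=0$.
\end{example}

The functional in this example is not time consistent, but time consistency turns out to be far from necessary. What matters is the following property. For every date $t$ and all $X$ and $Z$, there should be an $\F_t$-measurable $\pi$ such that
\begin{equation}\label{intro}
\Phi\big((X-\pi)1_A+Z1_{A^c}\big)=\Phi(Z)\quad\text{for all }A\in\F_t.
\end{equation}
In words, the holder of $Z$ is indifferent to exchanging it for $X$ at the price $\pi$, whatever the event on which the exchange takes place. For $\Phi=\E$, this is the definition of $\pi=\E[X-Z|\F_t]$. We show that, for a regular $\Phi$ (Definition \ref{dreg}) and any given filtration, \eqref{intro} is necessary and sufficient for $\overline V=\underline V$ to hold for all bounded $U$. It also yields optimal strategies of the form found in \cite{BZ}.

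The theorem of \cite{BZ} has been extended to continuous time in \cite{BZ2}, and to non-zero-sum and multi-player games in \cite{Z1,Z2}. These papers use the linear expectation. Dynkin games under nonlinear expectations are studied in \cite{BY,DQS,GIOQ}, among others, where the evaluation is time consistent and dynamic programming applies. Stopping games with a probability criterion are treated in \cite{WGGZ}. Huang and Zhou \cite{HZ} consider a time-inconsistent Dynkin game with a different solution concept, in which each player also plays against her future selves.

The closest characterizations that we know of come from decision theory. Section 7 of \cite{ICS} shows, for evaluations of the law of the payoff, that the minimax theorem for matrix games in mixed strategies characterizes a weak form of the betweenness axiom of \cite{D}. For a single decision maker, Grant, Kajii and Polak \cite{GKP} connect dynamic programming with their axiom of weak decomposability, which makes local optimality conditions globally sufficient. Our proof uses a local-to-global principle of the same kind. However, their axiom concerns all events, while \eqref{intro} is tied to the filtration. Section \ref{sref} gives a functional that satisfies \eqref{intro} and is neither time consistent nor weakly decomposable. From \cite{BZ} we take the two-stage form of the strategies and the inner player's reply. Step 2 of Lemma \ref{ltree} adapts the strategy improvement idea of Hoffman and Karp \cite{HK}.

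Section 2 states the main result, Section 3 contains three examples, and Section 4 gives the proof. Section 5 treats continuous payoffs in continuous time.

\section{The setup and the main result}
Let $T\geq1$ be an integer. Relations between random variables or events are understood almost surely. Write $L^\infty_t:=L^\infty(\F_t)$, $L^\infty:=L^\infty_T$, $\E_t:=\E[\,\cdot\,|\F_t]$, and
$$[X,Z]_A:=X1_A+Z1_{A^c}.$$
A sequence is called bounded if it is bounded in $L^\infty$. A \emph{payoff} is a family $U(s,t)\in L^\infty_{s\vee t}$, $s,t=0,\dotso,T$. The stopping times with values in $\{t,\dotso,T\}$ form the set $\T_t$, and $\T:=\T_0$.

\begin{definition}[\cite{BZ}]
A map $\Sig:\T\to\T$ is of Type I, written $\Sig\in\bT^i$, if for all $\sigma_1,\sigma_2\in\T$, at almost every $\omega$,
\begin{equation}\label{I}
\Sig(\sigma_1)=\Sig(\sigma_2)\leq\sigma_1\wedge\sigma_2\quad\text{or}\quad\Sig(\sigma_1)\wedge\Sig(\sigma_2)>\sigma_1\wedge\sigma_2.
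\end{equation}
It is of Type II, written $\Sig\in\bT^{ii}$, if instead
\begin{equation}\label{II}
\Sig(\sigma_1)=\Sig(\sigma_2)<\sigma_1\wedge\sigma_2\quad\text{or}\quad\Sig(\sigma_1)\wedge\Sig(\sigma_2)\geq\sigma_1\wedge\sigma_2.
\end{equation}
\end{definition}
Note that $\bT^i\subset\bT^{ii}$, and that for either type
\begin{equation}\label{atT}
\Sig(\sigma)=\Sig(T)\quad\text{on }\{\sigma=T\}.
\end{equation}

\begin{definition}\label{dreg}
A map $\Phi:L^\infty\to\mathbb R$ is a regular criterion if it is nondecreasing and, for all bounded sequences with $X_n\leq Y_n$,
\begin{equation}\label{reg}
\Phi(Y_n)-\Phi(X_n)\to0\quad\Longleftrightarrow\quad\E[Y_n-X_n]\to0.
\end{equation}
\end{definition}
Constant sequences show that such a $\Phi$ is strictly increasing: if $X\leq Y$ and $X\neq Y$, then $\Phi(X)<\Phi(Y)$. Comparing with $X_n\wedge Y_n$, we also get for arbitrary bounded sequences that
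\begin{equation}\label{uc}
\E|X_n-Y_n|\to0\quad\Longrightarrow\quad\Phi(X_n)-\Phi(Y_n)\to0.
\end{equation}
Thus $\Phi$ is uniformly $L^1$-continuous on bounded sets.

\begin{remark}
If $\Omega$ is countable, bounded sequences have pointwise convergent subsequences. Regularity then only says that $\Phi$ is strictly increasing and continuous under bounded pointwise convergence. Functionals that are not strictly increasing, such as quantiles and expected shortfall in general, are outside our scope.
\end{remark}

\begin{definition}
$\Phi$ has prices at time $t$ if for all $X,Z\in L^\infty$ there is $\pi\in L^\infty_t$ with
\begin{equation}\label{price}
\Phi([X-\pi,Z]_A)=\Phi(Z),\quad A\in\F_t.
\end{equation}
An event $H\in\F_t$ is a Hahn set for $(X,Z)$ at time $t$ if
\begin{equation}\label{hahn}
\Phi([X,Z]_{A\setminus H})\leq\Phi(Z)\leq\Phi([X,Z]_{A\cap H}),\quad A\in\F_t.
\end{equation}
\end{definition}
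Equation \eqref{price} resembles the definition of a conditional nonlinear expectation in \cite{CHMP}. The difference is that the value of $\pi$ on an event may depend on the values of $Z$ outside that event.

\begin{theorem}\label{main}
For a regular criterion $\Phi$, the following are equivalent.
\begin{itemize}
\item[(i)] $\overline V=\underline V$ for every payoff $U$.
\item[(ii)] Every pair $X,Z\in L^\infty$ has a Hahn set at every time $t<T$.
\item[(iii)] $\Phi$ has prices at every time $t<T$.
\end{itemize}
Suppose that they hold, fix a payoff $U$, and let $V$ be the common value. Then there are $\rho_d,\tau_d\in\T$, and $\rho_u(t)\in\T_t$, $\tau_u(t)\in\T_{t+1}$ for $t<T$, with the following properties. With $\rho_u(T)=\tau_u(T):=T$, the maps
\begin{equation}\label{opt}
\begin{split}
\Rho^*(\tau)&:=\rho_d1_{\{\rho_d<\tau\}}+\rho_u(\tau)1_{\{\tau\leq\rho_d\}},\\
\Tau^*(\rho)&:=\tau_d1_{\{\tau_d\leq\rho\}}+\tau_u(\rho)1_{\{\rho<\tau_d\}}
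\end{split}
\end{equation}
belong to $\bT^{ii}$ and $\bT^i$ respectively, and
\begin{equation}\label{outer}
V=\sup_{\tau\in\T}\Phi\big(U(\Rho^*(\tau),\tau)\big)=\inf_{\rho\in\T}\Phi\big(U(\rho,\Tau^*(\rho))\big).
\end{equation}
The replies $\tau^*(\Rho):=\Tau^*(\Rho(\tau_d))$ and $\rho^*(\Tau):=\Rho^*(\Tau(\rho_d))$ satisfy
\begin{equation}\label{inner}
V=\inf_{\Rho\in\bT^{ii}}\Phi\big(U(\Rho(\tau^*(\Rho)),\tau^*(\Rho))\big)=\sup_{\Tau\in\bT^i}\Phi\big(U(\rho^*(\Tau),\Tau(\rho^*(\Tau)))\big).
\end{equation}
Finally, $(\rho_d,\tau_d)$ is a saddle point, with value $V$, of the Dynkin-type game
\begin{equation}\label{dynkin}
(\rho,\tau)\mapsto\Phi\big(U(\rho_u(\tau),\tau)1_{\{\tau\leq\rho\}}+U(\rho,\tau_u(\rho))1_{\{\rho<\tau\}}\big).
\end{equation}
\end{theorem}

\begin{remark}
The expectation is regular and has prices, so we recover the identity of \cite{BZ} and the form of its optimizers. The proof that (i) implies (ii) relies on the distinctive feature of that model: a player who stops at time $t$ can receive a payoff that is revealed only at time $T$.
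\end{remark}

When the filtration is discrete, it is enough to test two atoms at a time. This is in the spirit of Shapley's $2\times2$ test for saddle points \cite{S}, and of the test on two-dimensional faces for complete unimodality \cite{W}.

\begin{corollary}\label{cor}
Let $\Phi$ be regular, and let each $\F_t$, $t<T$, be generated by a countable partition. Then (i) holds if and only if, for all $t<T$, all distinct atoms $B,C$ of $\F_t$ and all $X,Z\in L^\infty$,
\begin{equation}\label{two}
\Phi([X,Z]_B)=\Phi([X,Z]_C)=\Phi(Z)\quad\Longrightarrow\quad\Phi([X,Z]_{B\cup C})=\Phi(Z).
\end{equation}
\end{corollary}
\begin{proof}
Assume (iii) and the premise of \eqref{two}. The price $\pi$ is constant on $B$ and on $C$, and both constants vanish by strict monotonicity. Then \eqref{price} with $A=B\cup C$ is the conclusion.

Conversely, assume \eqref{two}. The intermediate value theorem gives $\pi\in L_t^\infty$, with $|\pi|\leq\|X-Z\|_\infty$, such that \eqref{price} holds whenever $A$ is an atom. We extend it to finite unions of atoms by induction on their number. If $A$ is the disjoint union of $A'$ and two atoms $B,C$, apply \eqref{two} to the pair $(X-\pi,[X-\pi,Z]_{A'})$. Countable unions follow from \eqref{uc}.
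\end{proof}

For instance, suppose the filtration only records whether and when a single default has occurred. Then at most one atom of $\F_t$ splits later. On any other atom $B$, the premise of \eqref{two} forces $X=Z$. So on this filtration (i) holds for every regular criterion.

\section{Examples}
The first example covers the cases that backward induction can handle. The second goes beyond them. The third uses both directions of Theorem \ref{main}.

\subsection{Time-consistent and implicit criteria}\label{stc}
Call $\Phi$ time consistent if there are maps $\mathcal E_t:L^\infty\to L^\infty_t$ with $\Phi=\Phi\circ\mathcal E_t$ and $\mathcal E_t([X,Z]_A)=[\mathcal E_tX,\mathcal E_tZ]_A$ for $A\in\F_t$. Then $\{\mathcal E_tX\geq\mathcal E_tZ\}$ is a Hahn set. Hence (i) holds for every regular time-consistent criterion.

Condition \eqref{hahn} involves only the level $c=\Phi(Z)$. It therefore also holds if, for every $c$, the sign of $\Phi-c$ is that of some functional $\Phi_c$ which has Hahn sets. The expectile of order $\lambda\in(0,1)$ is of this kind, with
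$$\Phi_c(X)=\E[\lambda(X-c)^+-(1-\lambda)(X-c)^-].$$

\subsection{Utility with an endogenous reference point}\label{sref}
Let the atoms $B,C,D$ of $\F_0$ represent three groups in a population. Utility is measured against the average utility of group $C$. Take a $1$-Lipschitz function $g$ and $0<\gamma\leq P(C)/4$, and put $u(x,\theta):=x+\gamma g(x-\theta)$. Define
$$\theta(X)=\E[u(X,\theta(X))\,|\,C],\qquad\Phi(X):=\E[u(X,\theta(X))].$$
The first equation has a unique solution by contraction. If $X\leq Y$ and $d=\E[Y-X]$, then $|\theta(Y)-\theta(X)|\leq\frac{1+\gamma}{1-\gamma}\,d/P(C)$. Consequently
$$|\Phi(Y)-\Phi(X)-d|\leq\gamma\big(d+|\theta(Y)-\theta(X)|\big)\leq\tfrac23d,$$
and $\Phi$ is regular.

Given $X,Z$ and $t$, let $\theta=\theta(Z)$, and let $\pi$ be the fixed point of the contraction
$$\pi\mapsto\E_t[X+\gamma g(X-\pi-\theta)-u(Z,\theta)]$$
on $L_t^\infty$. For $A\in\F_t$, the variable $W=[X-\pi,Z]_A$ satisfies $\E_t[u(W,\theta)]=\E_t[u(Z,\theta)]$. Thus $\theta(W)=\theta$ and $\Phi(W)=\Phi(Z)$. So $\Phi$ has prices, and every stopping game has a value and optimal strategies.

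Now take $g=\sin$, and suppose that $X=\pm1$ is an $\F_T$-measurable fair coin independent of $\F_0$. Fix any $c\in\mathbb R$. Since $u(\cdot,\theta)$ is a bijection, there are $Z^\pm\in L_0^\infty$ that vanish on $B$ and satisfy $\theta(Z^\pm)=\pm1$ and $\Phi(Z^\pm)=c$. We have
$$\E_0[u(X,\theta)]-u(0,\theta)=\gamma(1-\cos1)\sin\theta.$$
So the time $0$ price for $(X,Z^\pm)$ has the sign $\pm$ on $B$, and
$$\Phi([X,Z^-]_B)<c<\Phi([X,Z^+]_B).$$
Even at a fixed level $c$, the ranking of $X$ and $0$ on the atom $B$ depends on what happens elsewhere. In particular $\Phi$ is not time consistent.

Nor is $\Phi$ weakly decomposable. That axiom requires $\Phi(Y)>\Phi(Z)$ whenever $\Phi([Y,Z]_A)$ and $\Phi([Z,Y]_A)$ both exceed $\Phi(Z)$. It fails for $A=B$, $Z=Z^+$ and $Y=[X,Z^-+\eps]_B$ with small $\eps>0$.

\subsection{Smooth ambiguity between two models}
Let $T\geq2$, let $\F_0$ be trivial and let $\F_1$ be atomless. Let $Q$ be a probability measure on $\F_T$ whose density $L=dQ/dP$ is bounded and bounded away from zero. Consider
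$$\Phi(X)=\log\Big(\tfrac12e^{\E[X]}+\tfrac12e^{\E^Q[X]}\Big),$$
a criterion of the type introduced in \cite{KMM}. It is regular, since $\Phi(Y)-\Phi(X)$ lies between $\E[Y-X]$ and $\E^Q[Y-X]$. We claim that $\overline V=\underline V$ for every payoff if and only if $L$ is $\F_1$-measurable.

If $L$ is $\F_1$-measurable, then $\E_t[X-Z]$ is a price at each $t\geq1$. At $t=0$ a price exists by the intermediate value theorem. Conversely, let $\pi$ be a price for $(X,0)$ at time $1$. The range of the atomless vector measure
$$A\mapsto\big(\E[(X-\pi)1_A],\ \E^Q[(X-\pi)1_A]\big),\quad A\in\F_1,$$
is convex by Lyapunov's theorem. It lies on the curve $e^x+e^y=2$, which contains no segment. So the range is $\{0\}$, and $\E_1[X]=\pi=\E^Q[X|\F_1]$. As $X$ is arbitrary, $L=\E_1[L]$.

\section{Proof of Theorem \ref{main}}
Throughout this section $\Phi$ is regular. Lemmas \ref{lapprox}--\ref{lprice} prove (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The remaining lemmas derive (i) and the optimal strategies from (iii).

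We begin with a game in which the minimizer can secure $Z$, the maximizer can secure slightly less, and $X$ is paid if neither does so. Nearly optimal play has to reveal where $X$ is better than $Z$.

\begin{lemma}\label{lapprox}
Assume (i). For $t<T$ and $X,Z\in L^\infty$ there are $H_n\in\F_t$ and numbers $e_n\to0$ such that
\begin{equation}\label{ahahn}
\Phi([X,Z]_{A\setminus H_n})-e_n\leq\Phi(Z)\leq\Phi([X,Z]_{A\cap H_n})+e_n,\quad A\in\F_t.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\kappa\in(0,1]$ and $M\geq\|X\|_\infty+\|Z\|_\infty+1$. Define a payoff by
$$U(T,T)=X,\qquad U(t,T)=Z,\qquad U(T,t)=Z-\kappa.$$
For every other pair $(r,s)$, set $U(r,s)=M$ if $s\in\{t,T\}$, and $U(r,s)=-M$ otherwise. For $S,R\in\F_t$ let
$$O(S,R):=(Z-\kappa)1_S+Z1_{R\setminus S}+X1_{(R\cup S)^c},\qquad G(S,R):=\Phi(O(S,R)).$$

Take $\Rho\in\bT^{ii}$ and put $R=\{\Rho(T)=t\}$. For $S\in\F_t$ let $\tau=[t,T]_S$. On $S$ the payoff is at least $Z-\kappa$. On $S^c$ we have $\Rho(\tau)=\Rho(T)$ by \eqref{atT}. Thus $U(\Rho(\tau),\tau)\geq O(S,R)$, and so $\overline V\geq\inf_R\sup_SG(S,R)$.

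Take $\Tau\in\bT^i$ and put $S=\{\Tau(T)=t\}$. For $R\in\F_t$ let $\rho=[t,T]_{R\setminus S}$. Outside $R\setminus S$ we have $\Tau(\rho)=\Tau(T)$. On $R\setminus S$ we have $\Tau(\rho)\neq t$, since otherwise \eqref{I} for the pair $(\rho,T)$ would give $\Tau(T)=t$. Thus $U(\rho,\Tau(\rho))\leq O(S,R)$, and so $\underline V\leq\sup_S\inf_RG(S,R)$.

By (i), for every $\eps>0$ there are therefore $S,R\in\F_t$ with
\begin{equation}\label{near}
G(S',R)\leq G(S,R')+\eps\quad\text{for all }S',R'\in\F_t.
\end{equation}
We apply this three times. First take $(S',R')=(S\setminus R,R)$. Since
$$O(S\setminus R,R)-O(S,R)=\kappa1_{S\cap R},$$
\eqref{reg} shows that $P(S\cap R)\to0$ as $\eps\to0$ with $\kappa$ fixed. Next, for $A\in\F_t$ with $A\subset S^c$, take $(S',R')=(\Omega,A^c)$. By monotonicity,
\begin{equation}\label{pos}
\Phi(Z-\kappa)\leq\Phi([X,Z]_A)+\eps.
\end{equation}
Last, for $A\in\F_t$ with $A\subset R^c$, take $(S',R')=(A^c,\Omega)$. This gives
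\begin{equation}\label{neg}
\Phi([X,Z-\kappa]_A)\leq\Phi(Z)+\eps.
\end{equation}

For $\kappa=1/n$, choose $\eps\leq1/n$ so small that the corresponding sets satisfy $P(S_n\cap R_n)\leq1/n$. Put $H_n=S_n^c$. The second inequality in \eqref{ahahn} follows from \eqref{pos} and \eqref{uc}. For the first, apply \eqref{neg} to $(A\cap S_n)\setminus R_n$. This event differs from $A\setminus H_n$ by a set of probability at most $1/n$, so by \eqref{uc} the error tends to zero uniformly in $A$.
\end{proof}

\begin{lemma}\label{lhahn}
(i) implies (ii).
\end{lemma}
\begin{proof}
Take $H_n$ from Lemma \ref{lapprox}. Along a subsequence, $1_{H_n}$ converges weakly in $L^2(\F_t)$ to some $\phi$ with $0\leq\phi\leq1$. We show that $H:=\{\phi>0\}$ is a Hahn set. If $A\in\F_t$ and $A\subset H^c$, then $P(A\cap H_n)\to0$. Hence \eqref{ahahn} and \eqref{uc} give $\Phi([X,Z]_A)\leq\Phi(Z)$.

Fix $\delta>0$, and let $K_n$ be the sets given by Lemma \ref{lapprox} for $(X+\delta,Z)$. We may assume that $1_{K_n}\to\psi$ weakly. Since
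$$\E[\phi(1-\psi)]=\lim_n\lim_mP(H_n\setminus K_m),$$
there are $m_n\geq n$ such that $D_n:=H_n\setminus K_{m_n}$ satisfies $P(D_n)\to\E[\phi(1-\psi)]$. By \eqref{ahahn},
$$\Phi([X+\delta,Z]_{D_n})\leq\Phi(Z)+o(1)\leq\Phi([X,Z]_{D_n})+o(1).$$
So \eqref{reg} yields $P(D_n)\to0$, and therefore $\psi=1$ on $H$. If $A\in\F_t$ and $A\subset H$, it follows that $P(A\setminus K_n)\to0$, and hence $\Phi([X+\delta,Z]_A)\geq\Phi(Z)$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lprice}
(ii) implies (iii).
\end{lemma}
\begin{proof}
Fix $t$, $X$ and $Z$. Let $H(Y)$ denote a Hahn set for $(Y,Z)$. For $D\in\F_t$,
\begin{equation}\label{nest}
Y<Y'\text{ on }D\quad\Longrightarrow\quad D\cap H(Y)\subset H(Y').
\end{equation}
Indeed, $A=(D\cap H(Y))\setminus H(Y')$ satisfies $\Phi([Y',Z]_A)\leq\Phi(Z)\leq\Phi([Y,Z]_A)$, so it is null by strict monotonicity.

Thus the sets $H_r:=H(X-r)$, $r\in\mathbb Q$, decrease in $r$. By strict monotonicity, $H_r$ is null for $r>\|X-Z\|_\infty$ and has full measure for $r<-\|X-Z\|_\infty$. So
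$$\pi(\omega):=\sup\{r\in\mathbb Q:\omega\in H_r\}$$
defines an element of $L_t^\infty$.

Fix $\delta>0$. The event $\{\pi-\delta<r<\pi\}$ lies in $H_r$, and on it $X-r<X-\pi+\delta$. These events cover $\Omega$ as $r$ runs over $\mathbb Q$. By \eqref{nest}, $H(X-\pi+\delta)=\Omega$. Likewise $\{\pi<r<\pi+\delta\}$ lies in $H_r^c$, and on it $X-\pi-\delta<X-r$. So $H(X-\pi-\delta)$ is null. Hence
$$\Phi([X-\pi-\delta,Z]_A)\leq\Phi(Z)\leq\Phi([X-\pi+\delta,Z]_A),\quad A\in\F_t.$$
Letting $\delta\to0$ gives \eqref{price}.
\end{proof}

\begin{lemma}\label{lprop}
Suppose that $\Phi$ has prices at time $t$. Then the price $\pi(X,Z)=\pi_t(X,Z)$ in \eqref{price} is unique and has the following properties. All sequences are assumed bounded.
\begin{itemize}
\item[(a)] $\pi(\cdot,Z)$ is nondecreasing, and $|\pi(X,Z)|\leq\|X-Z\|_\infty$. For $\eta\in L_t^\infty$ and $A\in\F_t$,
$$\pi(X+\eta,Z)=\pi(X,Z)+\eta,\qquad\pi([X,Y]_A,Z)=[\pi(X,Z),\pi(Y,Z)]_A.$$
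\item[(b)] If $\pi(Z',Z)=0$, then $\pi(\cdot,Z')=\pi(\cdot,Z)$.
\item[(c)] If $\E|X_n-X_n'|+\E|Z_n-Z_n'|\to0$, then $\E|\pi(X_n,Z_n)-\pi(X_n',Z_n')|\to0$.
\item[(d)] Let $p_n=\pi(X_n,Z_n)$ and $\Delta_n=\Phi(X_n)-\Phi(Z_n)$. If $\E[p_n^+]\to0$, then $\limsup\Delta_n\leq0$. If in addition $\liminf\Delta_n\geq0$, then $\E|p_n|\to0$. Both statements also hold for $(-p_n,-\Delta_n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p,p'$ be prices for $(X,Z)$ and $(X',Z)$, and suppose that $X\leq X'$ on $D\in\F_t$. On $A=D\cap\{p>p'\}$ we have $X-p<X'-p'$, while $\Phi([X-p,Z]_A)=\Phi([X'-p',Z]_A)$. So $A$ is null. This comparison gives uniqueness, monotonicity and the second identity in (a). Uniqueness gives the first identity and $\pi(Z,Z)=0$, and the bound follows.

(b) Let $p=\pi(X,Z)$ and $A\in\F_t$. By (a), $\pi([X-p,Z']_A,Z)=0$. Thus $\Phi([X-p,Z']_A)=\Phi(Z)=\Phi(Z')$, which means that $p=\pi(X,Z')$.

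(c) Let $p_n,p_n'$ be the two prices, and $A_n=\{p_n>p_n'\}$. By \eqref{uc} and \eqref{price},
\begin{align*}
\Phi([X_n-p_n',Z_n]_{A_n})&=\Phi(Z_n')+o(1)=\Phi(Z_n)+o(1)\\
&=\Phi([X_n-p_n,Z_n]_{A_n})+o(1).
\end{align*}
So \eqref{reg} gives $\E[(p_n-p_n')^+]\to0$. Now exchange the two sequences.

(d) The variable $Y_n=X_n-p_n$ satisfies $\Phi(Y_n)=\Phi(Z_n)$. If $\E[p_n^+]\to0$, then by \eqref{uc},
$$\Delta_n=\Phi(Y_n-p_n^-)-\Phi(Y_n)+o(1).$$
Monotonicity gives the first statement and \eqref{reg} gives the second. If $\E[p_n^-]\to0$, use $\Delta_n=\Phi(Y_n+p_n^+)-\Phi(Y_n)+o(1)$ instead.
\end{proof}

The next lemma takes the place of the tower property.

\begin{lemma}\label{lpsi}
Suppose that $\Phi$ has prices at all times $s\geq t$, and fix $Z\in L^\infty$. Then $\Psi(X):=\E[\pi_t(X,Z)]$ is a regular criterion with prices at all times $s\geq t$.
\end{lemma}
\begin{proof}
By Lemma \ref{lprop}(a) and (c), $\Psi$ is nondecreasing and satisfies the implication from right to left in \eqref{reg}. For the other implication, let $X_n\leq Y_n$ be bounded, $p_n=\pi_t(X_n,Z)$ and $q_n=\pi_t(Y_n,Z)$. Then $p_n\leq q_n$. If $\E[q_n-p_n]\to0$, then
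$$\Phi(Y_n-p_n)=\Phi(Y_n-q_n)+o(1)=\Phi(Z)+o(1)=\Phi(X_n-p_n)+o(1).$$
Hence $\E[Y_n-X_n]\to0$, and $\Psi$ is regular.

Given $X,Y$ and $s\geq t$, put $p=\pi_t(Y,Z)$ and $q=\pi_s(X-p,Y-p)$. Let $A\in\F_s$ and $W=[X-q,Y]_A$. For every $B\in\F_t$,
$$\Phi([W-p,Y-p]_B)=\Phi([X-p-q,Y-p]_{A\cap B})=\Phi(Y-p).$$
So $\pi_t(W,Y-p)=p$. Since $\pi_t(Y-p,Z)=0$, Lemma \ref{lprop}(b) gives $\pi_t(W,Z)=p$. Thus $\Psi(W)=\Psi(Y)$, and $q$ is a price for $(X,Y)$ under $\Psi$.
\end{proof}

For the induction we need a slightly larger class of games. A \emph{tree game} is a finite binary tree in which each leaf carries an element of $L^\infty$. Each inner node has an owner, a date in $\{0,\dotso,T-1\}$, and two children called ``stop'' and ``continue''. Dates do not decrease along branches.

A \emph{policy} of a player assigns to each of that player's nodes an event in $\F_s$, where $s$ is the date of the node. The play moves to ``stop'' exactly on that event. If the minimizer uses $a$ and the maximizer uses $b$, the \emph{outcome} $X(a,b)\in L^\infty$ is the payoff at the leaf reached.

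Suppose all dates are at least $t$. Then two policies $b,b'$ can be pasted along any $A\in\F_t$, and the pasted policy has the outcome $[X(a,b),X(a,b')]_A$ against $a$. The same applies to the minimizer.

\begin{lemma}\label{ltree}
Consider a tree game whose root has date $t$. If $\Phi$ is regular and has prices at all times $s\geq t$, then $(a,b)\mapsto\Phi(X(a,b))$ has a saddle point.
\end{lemma}
\begin{proof}
We use induction on the number of inner nodes, for all criteria at once. A tree consisting of a single leaf trivially has a saddle point. Write $\pi=\pi_t$. The letters (a)--(d) refer to Lemma \ref{lprop}. All sequences below are bounded, by (a) and because there are finitely many leaves.

\emph{Step 1. For every $Z\in L^\infty$ there are policies $a^Z,b^Z$ and $w(Z)\in L^\infty_t$ with}
\begin{equation}\label{cond}
\pi(X(a^Z,b),Z)\leq w(Z)\leq\pi(X(a,b^Z),Z)\quad\text{for all }a,b.
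\end{equation}
Let $X^1$ and $X^0$ be the outcomes of the subtrees at the ``stop'' and ``continue'' children of the root. By Lemma \ref{lpsi} and the induction hypothesis, subtree $j$ has a saddle point $(a^j,b^j)$ for $\Psi=\E[\pi(\cdot,Z)]$. With $w^j=\pi(X^j(a^j,b^j),Z)$, we have
$$\pi(X^j(a^j,b),Z)\leq w^j\leq\pi(X^j(a,b^j),Z)\quad\text{for all }a,b.$$
Indeed, suppose the first inequality failed on a non-null event, which belongs to $\F_t$. Using $b$ there and $b^j$ elsewhere would increase $\Psi$, by (a). The second inequality is proved in the same way.

Let the players use these policies in the subtrees. If the maximizer owns the root, he stops on $\{w^1\geq w^0\}$, and $w(Z):=w^1\vee w^0$. If the minimizer owns it, she stops on $\{w^1\leq w^0\}$, and $w(Z):=w^1\wedge w^0$. Then \eqref{cond} follows from (a).

Our aim is now to find a zero of $w$. Let $v=\inf_a\sup_b\Phi(X(a,b))$. Choose $a_n$, and an outcome $Z_n=X(a_n,b_n)$, such that
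$$v-1/n\leq\Phi(Z_n)\leq\sup_b\Phi(X(a_n,b))\leq v+1/n.$$
Put $w_n=w(Z_n)$.

\emph{Step 2. $\E|w_n|\to0$.} The variable
$$Y_n:=[X(a_n,b^{Z_n}),Z_n]_{\{w_n>0\}}$$
is an outcome against $a_n$, so $\Phi(Y_n)-\Phi(Z_n)\leq2/n$. By (a) and \eqref{cond}, $\pi(Y_n,Z_n)\geq w_n^+\geq0$. Hence (d), with signs reversed, gives $\E[w_n^+]\to0$.

By the definition of $v$, there is an outcome $Y_n'$ against $a^{Z_n}$ with $\Phi(Y_n')\geq v-1/n\geq\Phi(Z_n)-2/n$. By \eqref{cond}, $\pi(Y_n',Z_n)\leq w_n$. Thus (d) gives $\E|\pi(Y_n',Z_n)|\to0$, and so $\E[w_n^-]\to0$.

\emph{Step 3. The variables $\ell_n:=-\pi(0,Z_n)$ converge in $L^1$.} Let $m=m(n)\geq n$ be arbitrary, and set $X_n=X(a^{Z_n},b^{Z_m})$. By \eqref{cond},
$$p_n:=\pi(X_n,Z_n)\leq w_n\quad\text{and}\quad q_n:=\pi(X_n,Z_m)\geq w_m.$$
By Step 2, $\E[p_n^+]\to0$ and $\E[q_n^-]\to0$. The first statement in (d), used with both signs, gives $\Phi(X_n)\to v$. The second then gives $\E|p_n|+\E|q_n|\to0$. By (a) and (b),
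$$\ell_n=-\pi(0,X_n-p_n)\quad\text{and}\quad\ell_m=-\pi(0,X_n-q_n).$$
So (c) yields $\E|\ell_n-\ell_m|\to0$. Thus $(\ell_n)$ is Cauchy in $L^1$, and its limit $\ell$ belongs to $L^\infty_t$.

\emph{Step 4. $w(\ell)=0$.} Since $\pi(\ell_n,Z_n)=0$, (b) gives $\pi(\cdot,\ell_n)=\pi(\cdot,Z_n)$. For $W_n=X(a^{Z_n},b^\ell)$, \eqref{cond} therefore gives
$$w(\ell)\leq\pi(W_n,\ell)\quad\text{and}\quad\pi(W_n,\ell_n)\leq w_n.$$
By (c) and Step 2, $w(\ell)\leq0$. The outcomes $X(a^\ell,b^{Z_n})$ give $w(\ell)\geq0$ in the same way.

Finally, $\Phi(X-\pi(X,\ell))=\Phi(\ell)$ for every $X$. So \eqref{cond} with $Z=\ell$, together with monotonicity, gives
$$\Phi(X(a^\ell,b))\leq\Phi(\ell)\leq\Phi(X(a,b^\ell))\quad\text{for all }a,b.\qedhere$$
\end{proof}

It remains to pass from policies to $\bT^i$ and $\bT^{ii}$. Consider a map $\Sig:\T\to\T$ with $\Sig(\sigma_1)=\Sig(\sigma_2)$ on $\{\sigma_1=\sigma_2\}$, and let $\theta\in\T$. We call $\Sig$ \emph{simple of Type I}, with initial time $\theta$, if for all $\sigma\in\T$,
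$$\Sig(\sigma)=\theta\text{ on }\{\theta\leq\sigma\}\quad\text{and}\quad\Sig(\sigma)>\sigma\text{ on }\{\sigma<\theta\}.$$
We call it \emph{simple of Type II} if instead $\Sig(\sigma)=\theta$ on $\{\theta<\sigma\}$ and $\Sig(\sigma)\geq\sigma$ on $\{\sigma\leq\theta\}$. The following argument is taken from \cite[Section 4]{BZ}.

\begin{lemma}\label{lsimple}
A simple map $\Sig$ of Type I (resp.\ II) belongs to $\bT^i$ (resp.\ $\bT^{ii}$). If $\theta$ is its initial time and $\Zet\in\bT^{ii}$ (resp.\ $\bT^i$), then $\sigma:=\Sig(\Zet(\theta))$ satisfies $\Sig(\Zet(\sigma))=\sigma$.
\end{lemma}
\begin{proof}
Let $\Sig$ be simple of Type I. The first alternative in \eqref{I} holds on $\{\theta\leq\sigma_1\wedge\sigma_2\}$, and the second holds elsewhere.

Now apply \eqref{II} to $\Zet$ and the pair $(\sigma,\theta)$. On $\{\theta\leq\Zet(\theta)\}$ we have $\sigma=\theta$, and the first alternative fails. So $\Zet(\sigma)\geq\theta$, and $\Sig(\Zet(\sigma))=\theta=\sigma$. On $\{\Zet(\theta)<\theta\}$ we have $\Zet(\theta)<\sigma\wedge\theta$, and the second alternative fails. So $\Zet(\sigma)=\Zet(\theta)$, and again $\Sig(\Zet(\sigma))=\sigma$.

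For Type II, interchange \eqref{I} with \eqref{II}, and strict with weak inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemmas \ref{lhahn} and \ref{lprice}, (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Assume (iii), and note that $X-Z$ is always a price at time $T$.

Given $U$, we build a tree game. Its main line is $h_0,k_0,\dotso,h_{T-1},k_{T-1}$, linked by ``continue'' and ending in the leaf $U(T,T)$. The nodes $h_t$ and $k_t$ have date $t$. The maximizer owns $h_t$ and the minimizer owns $k_t$.
\begin{itemize}
\item Stopping at $h_t$ leads to a chain of minimizer nodes with dates $s=t,\dotso,T-1$. Stopping there at $s$ pays $U(s,t)$, and never stopping pays $U(T,t)$.
\item Stopping at $k_t$ leads to a chain of maximizer nodes with dates $s=t+1,\dotso,T-1$. Stopping there at $s$ pays $U(t,s)$, and never stopping pays $U(t,T)$.
\end{itemize}
By Lemma \ref{ltree} there is a saddle point $(a^*,b^*)$. Let $V$ be its value.

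Let $\rho_d$ be the first $t$ for which $a^*$ stops at $k_t$, and let $\rho_u(t)$ be the first date at which $a^*$ stops in the chain after $h_t$. Define $\tau_d$ and $\tau_u(t)$ from $b^*$ in the same way, using $h_t$ and the chain after $k_t$. In each case the time is $T$ if there is no such date. For $\tau\in\T$,
$$\{\Rho^*(\tau)=s\}=\{\rho_d=s<\tau\}\cup\bigcup_{t\leq s}\{\tau=t\leq\rho_d,\ \rho_u(t)=s\}\in\F_s.$$
So $\Rho^*$ maps $\T$ to $\T$, and likewise for $\Tau^*$. They are simple of Types II and I, with initial times $\rho_d$ and $\tau_d$. By Lemma \ref{lsimple}, $\Rho^*\in\bT^{ii}$ and $\Tau^*\in\bT^i$.

For $\tau\in\T$, let $b$ stop on $\{\tau=s\}$ at every maximizer node of date $s$. Then $X(a^*,b)=U(\Rho^*(\tau),\tau)$. Similarly, $U(\rho,\Tau^*(\rho))$ is an outcome against $b^*$. Hence
\begin{equation}\label{guar}
\Phi\big(U(\Rho^*(\tau),\tau)\big)\leq V\leq\Phi\big(U(\rho,\Tau^*(\rho))\big),\quad\rho,\tau\in\T.
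\end{equation}
For $\Rho\in\bT^{ii}$, Lemma \ref{lsimple} shows that $\rho=\Rho(\tau^*(\Rho))$ satisfies $\Tau^*(\rho)=\tau^*(\Rho)$. So \eqref{guar} gives
$$V\leq\inf_{\Rho\in\bT^{ii}}\Phi\big(U(\Rho(\tau^*(\Rho)),\tau^*(\Rho))\big)\leq\overline V\leq\sup_{\tau\in\T}\Phi\big(U(\Rho^*(\tau),\tau)\big)\leq V.$$
For $\Tau\in\bT^i$, the same lemma shows that $\tau=\Tau(\rho^*(\Tau))$ satisfies $\Rho^*(\tau)=\rho^*(\Tau)$. So
$$V\geq\sup_{\Tau\in\bT^i}\Phi\big(U(\rho^*(\Tau),\Tau(\rho^*(\Tau)))\big)\geq\underline V\geq\inf_{\rho\in\T}\Phi\big(U(\rho,\Tau^*(\rho))\big)\geq V.$$
This proves (i), \eqref{outer} and \eqref{inner}. The game \eqref{dynkin} is the tree game in which both players keep $a^*$ and $b^*$ off the main line. Therefore $(\rho_d,\tau_d)$ is a saddle point of it, with value $V$.
\end{proof}

\section{The continuous-time version}
Let $T<\infty$, and let $(\F_t)_{t\in[0,T]}$ satisfy the usual conditions. Define $\T$, $\bT^i$, $\bT^{ii}$, regularity and prices as before. Write $\overline V^i,\overline V^{ii}$ and $\underline V^i,\underline V^{ii}$ for the quantities in \eqref{game} when the outer player uses the indicated type.

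For $\Phi=\E$, these four numbers are shown to be equal in \cite{BZ2} under a uniform right-continuity condition in expectation. We allow a nonlinear $\Phi$, but require continuous paths. We make no claim of necessity here.

\begin{theorem}
Let $\Phi$ be a regular criterion with prices at every $t<T$. Let $U$ be bounded and pathwise continuous on $[0,T]^2$, with $U(s,t)$ measurable with respect to $\F_{s\vee t}$. Then $\overline V^i=\overline V^{ii}=\underline V^i=\underline V^{ii}$. This number is the limit of the values $V_n$ of the discrete games on the grids $\{kT/n:k=0,\dotso,n\}$.
\end{theorem}
\begin{proof}
Fix $n$, and let $\Rho^*,\Tau^*$ be the strategies \eqref{opt} for the grid game. For $\sigma\in\T$, let $\hat\sigma$ be the first grid point strictly after $\sigma$, with $\hat\sigma=T$ on $\{\sigma=T\}$. This is a stopping time of the grid filtration. Put
$$\Rho_n(\tau):=\Rho^*(\hat\tau)\quad\text{and}\quad\Tau_n(\rho):=\Tau^*(\hat\rho).$$
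On $\{\rho_d\leq\tau\}$, either $\rho_d<\hat\tau$ or $\rho_d=\hat\tau=T$, so $\Rho_n(\tau)=\rho_d$. On $\{\tau<\rho_d\}$ we have $\Rho_n(\tau)\geq\hat\tau>\tau$. Likewise $\Tau_n(\rho)=\tau_d$ on $\{\tau_d\leq\rho\}$, and $\Tau_n(\rho)>\rho$ elsewhere. Thus both maps are simple of Type I.

Replacing one argument of $U$ by its rounded value changes $U$ by at most its modulus of continuity at $T/n$. This modulus tends to zero in $L^1$. By \eqref{uc} and \eqref{guar}, there are $\delta_n\to0$ such that
$$\Phi\big(U(\Rho_n(\tau),\tau)\big)\leq V_n+\delta_n\quad\text{and}\quad\Phi\big(U(\rho,\Tau_n(\rho))\big)\geq V_n-\delta_n$$
for all $\rho,\tau\in\T$. The proof of Lemma \ref{lsimple} does not use discreteness of time. Applying it to $\Rho_n$ and $\Tau_n$ as in the proof of Theorem \ref{main}, and using $\bT^i\subset\bT^{ii}$, we obtain
$$V_n-\delta_n\leq\overline V^{ii}\leq\overline V^i\leq V_n+\delta_n\quad\text{and}\quad V_n-\delta_n\leq\underline V^i\leq\underline V^{ii}\leq V_n+\delta_n.$$
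Let $n\to\infty$.
\end{proof}

\end{document}
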